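# Limits of the Age-Energy Trade-off under Wake-up Control with Renewal Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing analyses of the trade-off between age-of-synchronization (AoS) and energy for a sleeping server assume Poisson updates and rank the N-policy first. We determine how far these policies can be improved when one source generates updates by an arbitrary renewal process. The server sleeps after every delivery, and the benchmark is any causal policy that wakes it only when a packet is waiting. A competing policy may be tuned to the source and may use $1+\varepsilon$ times the benchmark's energy. The worst-case AoS ratio is infinite for the N-policy and for single-sleep. As $\varepsilon\to0$, it is $(1+o(1))\varepsilon^{-2}$ for multi-sleep with exponential periods and $(\frac12+o(1))\ln^2(1/\varepsilon)$ for randomized AoS thresholds. A randomized timer that restarts at every update needs no extra energy, and its worst-case ratio is exactly 3.

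## I. Introduction

A monitor that keeps a copy of a remote source is out of date from the moment the source changes until the change is delivered. Age-of-synchronization (AoS) [1] measures how long this condition has lasted. It suits databases and alarm systems, whose changes often come in bursts separated by long silences.

A server can save energy by sleeping through several updates and delivering only the last one, at the price of a larger AoS. Huang and Gong [2] computed this trade-off for the N-policy, single-sleep and multi-sleep, and found the N-policy best. They later extended the analysis to several sources [3]. Both papers assume Poisson updates and compare the three policies with one another. This leaves open how much a different policy could gain, and whether the ranking holds for other sources.

Among related studies, Xu et al. [4] design idling schemes for age-of-information under Poisson sampling. Deng et al. [5] optimize preemption for AoS. Talak et al. [6] show that stationary randomized link scheduling is within a factor 2 of the optimal age. For arbitrary arrivals, Dooly et al. [7] approximate a weighted sum of delay and acknowledgment cost within a factor 2. A weighted-sum guarantee permits a constant factor of extra energy, so it does not control the age at a given budget. To our knowledge, the worst-case AoS loss of wake-up policies at a nearly equal budget has not been determined.

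Our analysis uses Wald's identity, Lundberg's exponential martingale [8], and the averaging of decisions into an occupation measure [9]. Averaging over timeouts is also close to the analysis of restarts in [10]. Combining a counter with a timer is standard in packet coalescing [11], and restarting a timer at every event is the familiar practice of debouncing. Our contribution is the sharp bounds for these policies.

We study one renewal source and a server that sleeps after each delivery. Each family of policies receives $1+\varepsilon$ times the energy of a causal benchmark that wakes only for a waiting packet. In the worst case, the ranking of [2] reverses: the N-policy has unbounded loss, while multi-sleep loses asymptotically $\varepsilon^{-2}$. Our main result is that randomized AoS thresholds lose asymptotically $\frac12\ln^2(1/\varepsilon)$, with or without a packet counter. Restarting the timer reduces the loss to 3 at equal energy. Section II gives the model, Section III proves the bounds, and Section IV evaluates them.

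## II. System Model

The gaps between updates are independent copies of a random variable $X>0$ with finite mean $m$. The server is that of [2] with idle time $d=0$. Waking takes an exponential time with mean $\theta\ge0$, and service is exponential with rate $\mu$. A new packet replaces any packet that is stored or in service.

The busy, idle and wake-up powers $P_{\rm B},P_{\rm I},P_{\rm W}$ are positive, and the sleep power is zero. The server parameters are arbitrary but fixed. The *latency* $Y$ is the time from the start of a wake-up to the delivery. Since service is memoryless, $Y$ is independent of the updates. The mean energy spent during the latency is $c=\theta P_{\rm W}+P_{\rm B}/\mu$.

**Definition 1.** The AoS $\Delta(t)$ is the time since the first update after the latest delivery, or zero if there is no such update. We write $\bar\Delta$ and $\bar P$ for the long-run average AoS and power.

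A *cycle* begins at the first update after a delivery. Within a cycle, the updates occur at times $S_0=0$ and $S_k=X_1+\dots+X_k$.

### A. Wake-up Policy

Between updates, the server learns only that nothing has arrived. A *causal policy* is therefore described by timeouts. At time $S_{i-1}$ it chooses $Q_i\in[0,\infty]$ as a function of $X_1,\dots,X_{i-1}$ and a random seed drawn afresh in each cycle. It starts waking at $\sigma=S_{i-1}+Q_i$ for the first $i$ with $X_i>Q_i$. We require $\mathrm E\sigma^2<\infty$.

These policies never wake without a packet. In the ideal model $\theta=0$ of [3] this loses nothing, because idling can be replaced by sleep. We compare the following families.

- **N-policy (N):** $\sigma=S_{N-1}$.
- **Single-sleep (SS):** The server wakes after one exponential sleep period with mean $s$ and, if necessary, idles until a packet arrives. This is the only family that can wake without a packet.
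- **Multi-sleep (MS):** Exponential sleep periods with mean $s$ repeat until one contains an update. Thus $\sigma$ is exponential with mean $s$ and independent of the source.
- **Threshold (TH):** The server wakes when the AoS reaches a random level $D$, drawn independently of the source.
- **Threshold with counter (TC):** $\sigma=\min(D,S_{N-1})$, where $(D,N)$ is drawn independently of the source and either entry may be infinite. This family contains N, MS and TH, as well as time-sharing among them.
- **Quiet timer (QT):** The timeouts $Q_i$ are i.i.d. and independent of the source.

**Definition 2.** The loss of a family $\mathcal C$ with energy slack $\varepsilon\ge0$ is

$$
\rho_{\mathcal C}(\varepsilon)=\sup_{X,\pi}\ \inf\left\{\frac{\bar\Delta(\pi')}{\bar\Delta(\pi)}:\ \pi'\in\mathcal C,\ \bar P(\pi')\le(1+\varepsilon)\bar P(\pi)\right\}.
$$

The supremum is over all gap laws and all causal policies $\pi$, which we call *benchmarks*.

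Primes will denote quantities of the competing policy $\pi'$. Ratios do not depend on the time unit, so stretching all gaps is equivalent to shrinking $Y$. In examples we may therefore take $Y$ as small as we wish.

## III. Analysis with Renewal Theory

We first derive estimates that hold for every benchmark and construct a hard source. We then treat the families in turn.

### A. Renewal Method

#### 1) AoS and energy consumption

Let $\tau=\sigma+Y$ be the delivery time and $K$ the number of updates in $[0,\tau]$. Put

$$n=\mathrm EK,\qquad v=\mathrm E\tau^2 .$$

If $Y$ is included in the seed, then $\tau$ is also described by timeouts. Unless stated otherwise, $Q_i$ now denotes the timeouts of $\tau$, so that $\tau=\sum_{i\le K}\min(X_i,Q_i)$.

**Lemma 1.** For every causal policy, $n<\infty$ and

$$\bar P=\frac{c}{mn},\qquad \bar\Delta=\frac{v}{2mn}.\tag{1}$$

There is a random variable $Q$, independent of $X$, such that for every measurable $f\ge0$,

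$$\mathrm E\sum_{i\le K}f(X_i,Q_i)=n\,\mathrm Ef(X,Q).\tag{2}$$

In particular, $Z=\min(X,Q)$ satisfies

$$n\Pr(X>Q)=1,\qquad n\,\mathrm EZ=\mathrm E\tau,\qquad n\,\mathrm EZ^2\le v.\tag{3}$$

*Proof.* The pair $(\mathbf 1\{i\le K\},Q_i)$ is independent of $X_i$. Hence

$$n\,\mathrm E\min(X,1)=\mathrm E\sum_{i\le K}\min(X_i,1)\le \mathrm E\tau+1<\infty .$$

The same independence gives (2) when $Q$ has the law $n^{-1}\sum_i\Pr(i\le K,\ Q_i\in\cdot)$.

A cycle has mean length $\mathrm ES_K=mn$, mean energy $c$ and AoS area $\tau^2/2$, so the renewal-reward theorem gives (1). Exactly one gap in a cycle exceeds its timeout, and the nonnegative terms $\min(X_i,Q_i)$ sum to $\tau$. This gives (3). ∎

*Remark 1.* Memory across cycles does not improve the trade-off. Take a policy with such memory and finite average AoS, and make it wake without delay after a horizon $T$. Let $C$ be the number of cycles begun by $T$. Choose $j$ with probability $\Pr(j\le C)/\mathrm EC$, and use the history before cycle $j$, conditioned on $j\le C$, as a seed. The resulting causal policy has mean cycle length, area and energy equal to the expected totals over these $C$ cycles, divided by $\mathrm EC$. The total length is at least $T$. The expected area and energy after $T$ are $O(1+\mathrm E\Delta(T))=O(\sqrt T)$, because $\Delta(T)^2/2\le\int_0^T\Delta$. Letting $T\to\infty$ matches the original performance within any error.

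*Remark 2.* For Poisson updates with rate $\lambda$, we have $n=1+\lambda\mathrm E\tau$. By Jensen's inequality, a constant threshold is then optimal, and multi-sleep with $s=\mathrm E\sigma$ loses at most a factor 2 at equal energy.

For upper bounds we choose the time unit so that the benchmark has $v=1$. Then (3) gives, for all $t,r>0$,

$$n\,\mathrm E\min(X,t)\le t+n\,\mathrm E[X;X\le Q]\le t+1,\tag{4}$$

$$w_r:=n\Pr(r<X\le Q)\le n\Pr(Z>r)\le r^{-2},\qquad n\Pr(X>r)\le1+w_r.\tag{5}$$

Let $U(t)=\sum_{k\ge0}\Pr(S_k\le t)$, and let $\|\cdot\|$ be the $L^2$ norm. A threshold $D$ has $n'\ge\mathrm EU(D)$. It also has $\sqrt{v'}\le\|D\|+1$, since $\|Y\|\le\|\tau\|=1$. By (1),

$$\mathrm EU(D)\ge\frac n{1+\varepsilon}\quad\Longrightarrow\quad \bar P'\le(1+\varepsilon)\bar P,\quad \frac{\bar\Delta'}{\bar\Delta}\le(1+\varepsilon)(1+\|D\|)^2.\tag{6}$$

#### 2) A dichotomy for all sources

The next lemma supplies both sharp asymptotic constants. In the first alternative, a bounded timer already collects as many updates as the benchmark. In the second, the updates form bursts whose durations have an exponential tail.

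**Lemma 2.** Fix $0<z<\sqrt2$ and $r\ge2$. There is a constant $T=T(z,r)$ such that, for every gap law and every benchmark with $v=1$, at least one of the following holds:

$$\text{(A)}\quad n\,\mathrm E\min(X,T)\le T,\qquad\qquad\text{(B)}\quad \mathrm E[e^{zX};X\le r]\le1 .$$

*Proof.* Since $2/z^2>1$, we can choose $\gamma>0$ with

$$\int_0^\infty2x\,(e^{-zx}-\gamma)^+dx>1.\tag{7}$$

Put $\eta=\gamma e^{-zr}/2$, $R=\max(r,\eta^{-1/2})$ and $T=(1+R)/\eta$.

If $n\Pr(X>R)\le1-\eta$, then (4) gives

$$n\,\mathrm E\min(X,T)\le n\,\mathrm E\min(X,R)+Tn\Pr(X>R)\le1+R+T(1-\eta)=T,$$

which is (A).

Otherwise the benchmark rarely stops inside a short gap. Indeed, (3) and (5) give

$$n\Pr(Q<X\le r)\le n\Pr(Q<X\le R)=1-n\Pr(X>R)+w_R\le2\eta.\tag{8}$$

Suppose that (B) fails, and write $g(q)=e^{zr}\Pr(q<X\le r)$. Then for every $q$,

$$\mathrm E[e^{zX};X\le q]\ge1-g(q).\tag{9}$$

Fix $x>0$ and define a process with values in $[0,1]$ by

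$$
M_i=\begin{cases}1,&\min(\tau,S_i)>x,\\ e^{-z(x-S_i)},&S_i\le\min(\tau,x),\\ 0,&\text{otherwise.}\end{cases}
$$

It starts at $e^{-zx}$ and equals $\mathbf 1\{\tau>x\}$ for $i\ge K$. It can change at step $i$ only if $S_{i-1}\le\min(\tau,x)$, which implies $i\le K$. At such a step there are two cases.

- If $S_{i-1}+Q_i>x$, then either the next update arrives by time $x$, or both $S_i$ and $\tau$ exceed $x$. In either event $M_i\ge M_{i-1}$.
- If $S_{i-1}+Q_i\le x$, then $M_i=M_{i-1}e^{zX_i}\mathbf 1\{X_i\le Q_i\}$. By (9), its conditional mean is at least $M_{i-1}-g(Q_i)$.

Sum over the steps and apply bounded convergence. By (2) and (8),

$$\Pr(\tau>x)\ge e^{-zx}-n\,\mathrm Eg(Q)\ge e^{-zx}-\gamma .$$

Now (7) gives $v=\int_0^\infty2x\Pr(\tau>x)\,dx>1$, a contradiction. ∎

#### 3) A bursty source

For $0<h<1<H$, let

$$\Pr(X=h)=1-h,\qquad\Pr(X=H)=h.\tag{10}$$

The long gaps separate bursts of geometric size with mean $1/h$. As the benchmark, take the quiet timer with constant wake-up timeout $h$. It waits until the burst ends, so $n\ge1/h$ and $\mathrm E\sigma^2=2-h$. We take $Y$ small enough that $v\le2$. By (1), any causal competitor that meets the budget satisfies

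$$hn'\ge\frac1{1+\varepsilon},\qquad\frac{\bar\Delta'}{\bar\Delta}\ge\frac{v'}{2hn'}.\tag{11}$$

**Lemma 3.** For a TC policy on the source (10), put $W=\min(D,(N-1)h)$ and $\kappa=-h^{-1}\ln(1-h)$. Then $W+Y\le\tau'$ and

$$hn'\le1-(1-h)\,\mathrm Ee^{-\kappa(W+Y)}+\frac{\mathrm E\tau'}{H}.\tag{12}$$

*Proof.* Every gap is at least $h$, so $W\le\sigma'$.

Update $k\ge0$ belongs to the first burst with probability $(1-h)^k$, independently of $(W,Y)$. If it does, it occurs at time $kh$. It can then arrive by $\tau'$ only if $kh\le D+Y$ and $kh\le(N-1)h+Y$. The first burst therefore contributes to $n'$ at most

$$\mathrm E\sum_{0\le k\le(W+Y)/h}(1-h)^k\le\frac{1-(1-h)\mathrm Ee^{-\kappa(W+Y)}}h .$$

At most $\tau'/H$ later bursts begin by time $\tau'$. The size of a burst is independent of whether it has begun by $\tau'$. Hence the later bursts contribute at most $\mathrm E\tau'/(Hh)$. ∎

### B. Analysis of the Policies

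#### 1) N-policy

**Theorem 1.** For every $\varepsilon\ge0$, $\rho_{\rm N}(\varepsilon)=\infty$, even if $N$ may be redrawn at random in each cycle.

*Proof.* Use (10) with $h\le1/(3+3\varepsilon)$, and take $Y$ small enough that $\mathrm EU(Y)\le2$. Then $n'=\mathrm EN-1+\mathrm EU(Y)\le\mathrm EN+1$. By (11), $n'\ge3$, so $\mathrm EN\ge2$. Since $v'\ge m^2(\mathrm EN-1)^2$ and $m\ge hH$,

$$\frac{\bar\Delta'}{\bar\Delta}\ge\frac{m^2(\mathrm EN-1)^2}{2h(\mathrm EN+1)}\ge\frac{hH^2}6 .$$

Let $H\to\infty$. ∎

#### 2) Single-sleep policy

**Theorem 2.** For every $\varepsilon\ge0$, $\rho_{\rm SS}(\varepsilon)=\infty$.

*Proof.* Take Poisson updates with rate 1, and let $\theta,1/\mu\le1$. The mean time between deliveries under single-sleep is at most $s+3$.

With probability $1/((1+s)(1+\theta))$, the server finishes waking without a packet and then idles for mean time 1. With probability $s/(1+s)$, an update arrives during sleep, and the remaining sleep contributes mean AoS area $s^2$. Therefore

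$$\bar P'\ge\frac{P_{\rm I}}{2(1+s)(s+3)},\qquad\bar\Delta'\ge\frac{s^3}{(1+s)(s+3)}.$$

For the benchmark $\sigma=0$, both power and AoS tend to zero as $Y$ shrinks. Meeting its budget forces $s\to\infty$, and hence $\bar\Delta'\to\infty$. ∎

#### 3) Multi-sleep policy

**Theorem 3.** For every $\varepsilon>0$,

$$\varepsilon^{-2}\le\rho_{\rm MS}(\varepsilon)\le(1+\varepsilon)\bigl(1+\sqrt2/\varepsilon\bigr)^2 .$$

Moreover, $\varepsilon^2\rho_{\rm MS}(\varepsilon)\to1$ as $\varepsilon\to0$.

*Proof.* For the lower bound, use (10). Here $W$ is exponential with mean $s$, so (11) and (12) give

$$\frac1{1+\varepsilon}\le hn'\le1-\frac{(1-h)\mathrm Ee^{-\kappa Y}}{1+\kappa s}+\frac{s+\mathrm EY}H .$$

The right side increases in $s$. It tends to $s/(1+s)$ as $h\to0$, $H\to\infty$ and $Y$ shrinks. Every feasible $s$ is therefore at least $1/\varepsilon-o(1)$. Since $v'\ge2s^2$, the AoS ratio is at least $s^2/(1+(s+\mathrm EY)/H)$. This expression also increases in $s$, which proves the lower bound.

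For the upper bounds, let $v=1$. An exponential threshold $D$ with mean $s$ has $\|D\|=\sqrt2s$ and

$$\mathrm EU(D)=\sum_{k\ge0}\mathrm Ee^{-S_k/s}=\frac1{\mathrm E[1-e^{-X/s}]}\ge\frac s{\mathrm E\min(X,s)}.\tag{13}$$

By (4), the choice $s=1/\varepsilon$ satisfies the condition in (6). This gives the explicit bound.

For the limit, apply Lemma 2. In case (A), the choice $s=T$ gives $\mathrm EU(D)\ge n$, and $T$ does not depend on $\varepsilon$. In case (B), the inequality $e^{zX}\ge1+zX$ gives $z\,\mathrm E[X;X\le r]\le\Pr(X>r)$. By (3) and (5),

$$n\,\mathrm E[X;X\le Q]\le n\,\mathrm E[X;X\le r]+n\,\mathrm E[Z;Z>r]\le\frac{1+r^{-2}}z+\frac1r=:b .$$

Now (4) and (13) show that $s=b/\varepsilon$ satisfies the condition in (6). Both cases are uniform over sources and benchmarks, so $\limsup_{\varepsilon\to0}\varepsilon^2\rho_{\rm MS}(\varepsilon)\le2b^2$. Letting $z\uparrow\sqrt2$ and $r\to\infty$ gives $2b^2\to1$. ∎

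#### 4) Threshold policy

**Theorem 4.** For every $\varepsilon>0$,

$$\rho_{\rm TH}(\varepsilon)\ge\rho_{\rm TC}(\varepsilon)\ge\tfrac12\ln^2(1+1/\varepsilon).$$

As $\varepsilon\to0$, both losses are $(\frac12+o(1))\ln^2(1/\varepsilon)$. In particular, both are infinite at $\varepsilon=0$.

*Proof.* For the lower bound, use (10) and put $a=\mathrm E\tau'$. Lemma 3, Jensen's inequality and (11) give

$$\frac1{1+\varepsilon}\le hn'\le1-(1-h)e^{-\kappa a}+\frac aH,\qquad\frac{\bar\Delta'}{\bar\Delta}\ge\frac{a^2}{2(1+a/H)} .$$

Both right sides increase in $a$. As $h\to0$ and $H\to\infty$, the first inequality forces $a\ge\ln(1+1/\varepsilon)-o(1)$. The second then proves the claim.

For the upper bound, let $v=1$ and apply Lemma 2.

*Case (A).* Consider the gaps up to and including the first one that ends after $T$. After each is truncated at $T$, their sum is still at least $T$. Wald's identity gives $U(T)\ge T/\mathrm E\min(X,T)\ge n$. Thus the constant threshold $T$ suffices for every $\varepsilon$.

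*Case (B).* We construct a threshold that usually covers one burst and occasionally covers two. Call a gap *long* if it exceeds $r$, and put $\delta=\Pr(X>r)$. Condition (B) and $X>0$ imply $\delta>0$.

Let $J$ be the index of the first long gap. The first burst consists of the updates $S_0,\dots,S_{J-1}$ and has duration $B=S_{J-1}$. By (B), the process $e^{zS_k}\mathbf 1\{k<J\}$ is a nonnegative supermartingale starting at 1. Its maximal inequality gives $\Pr(B>t)\le e^{-zt}$. Choose

$$\beta=1-(1+\varepsilon)^{-1/2},\qquad t=z^{-1}\ln(1/\beta).$$

The mean number of first-burst updates in $[0,t]$ is

$$\sum_{k\ge0}\Pr(k<J,\ S_k\le t)=\frac1\delta\sum_{k\ge0}\Pr(J=k+1,\ S_k\le t)=\frac{\Pr(B\le t)}\delta\ge\frac{1-\beta}\delta.\tag{14}$$

For $y>r$, put $p(y)=\Pr(X\le y\mid X>r)$. The first long gap is independent of $B$, so the second burst begins by time $t+y$ with probability at least $(1-\beta)p(y)$. Applying (14) to both bursts gives

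$$U(t)\ge\frac{1-\beta}\delta,\qquad U(2t+y)\ge\frac{(1-\beta)^2}\delta\bigl(1+p(y)\bigr).\tag{15}$$

We take the distribution of $y$ from the benchmark's own long waits. Define the measure $\omega(dy)=2n\Pr(Z\in dy,\ Z>r)$. By (3) and (5), its mass is at most $2/r^2\le\frac12$, and $\int y^2\,\omega(dy)\le2$. Choose $D=2t+y$ according to $\omega$, and choose $D=t$ with the remaining probability. Minkowski's inequality gives

$$\|D\|\le t\,(1+\sqrt2/r)+\sqrt2.\tag{16}$$

Let $\tilde X$ be a copy of $X$ independent of $(X,Q)$. By the symmetry between $X$ and $\tilde X$,

$$
\begin{aligned}
\int p\,d\omega&=\frac{2n}\delta\Pr\bigl(r<\tilde X\le\min(X,Q)\bigr)\\
&\ge\frac n\delta\Pr\bigl(r<\min(X,\tilde X)\le Q\bigr)\\
&\ge\frac n\delta\Pr(r<X\le Q,\ \tilde X>r)=w_r .
\end{aligned}
$$

Combining this with (15) and (5) gives

$$\mathrm EU(D)\ge(1-\beta)^2\,\frac{1+w_r}\delta\ge\frac n{1+\varepsilon}.$$

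Hence (6) applies. Since $\beta\sim\varepsilon/2$, case (A) and (16) together yield

$$\limsup_{\varepsilon\to0}\frac{\rho_{\rm TH}(\varepsilon)}{\ln^2(1/\varepsilon)}\le\frac{(1+\sqrt2/r)^2}{z^2}.$$

Let $z\uparrow\sqrt2$ and $r\to\infty$. The statement at $\varepsilon=0$ follows because each loss is nonincreasing in $\varepsilon$. ∎

#### 5) Quiet-timer policy

**Theorem 5.** For every renewal source and causal benchmark, some quiet timer has the same power and at most three times the AoS. The constant cannot be reduced, so $\rho_{\rm QT}(0)=3$.

*Proof.* Apply (2) and (3) to the wake-up time $\sigma$ in place of $\tau$. Let $n_0$ and $Q$ be the resulting mean update count and timeout variable, and use i.i.d. copies of $Q$ as timeouts.

Each gap now triggers the wake-up with probability $\Pr(X>Q)=1/n_0$. The new policy therefore satisfies (2) with the same $n_0$ and $Q$. In particular, $\mathrm E\sigma'=\mathrm E\sigma$. Taking $f(x,q)=\varphi(x-q)\mathbf 1\{x>q\}$ for arbitrary $\varphi\ge0$ shows that the time from wake-up to the next update has the same law under both policies. Later gaps and $Y$ are independent of that time. Thus $n'=n$, and the powers agree.

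After every completed gap, the remaining wait is a fresh copy of $\sigma'$. Expanding the square gives

$$\mathrm E\sigma'^2=n_0\mathrm EZ^2+2n_0\,\mathrm E[X;X\le Q]\,\mathrm E\sigma'\le\mathrm E\sigma^2+2(\mathrm E\sigma)^2\le3\,\mathrm E\sigma^2 .$$

The terms involving $Y$ are unchanged, so $v'\le3v$.

For sharpness, let $X$ be uniform on $[1,1+h]$, and take the N-policy with $N=2$ as the benchmark. As $Y$ shrinks, it has $n\ge2$ and $v\le(1+h)^2+o(1)$.

Under any quiet timer, the number of gaps completed before waking is geometric with some mean $a$. Each gap is at least 1, so $v'\ge a+2a^2$. By (2), the next update comes within time $y$ of the wake-up with probability at most $(1+a)y/h$. At most $1+y$ updates fit in that time. Hence

$$n'\le(1+a)\bigl(1+\mathrm E[Y(1+Y)]/h\bigr)=(1+a)(1+o(1)).$$

The budget requires $n'\ge2$, so $a\ge1-o(1)$. Since $(a+2a^2)/(1+a)$ is increasing, $v'/n'\ge\frac32-o(1)$. The AoS ratio is thus at least $3/(1+h)^2-o(1)$. Let $h\to0$. ∎

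## IV. Numerical Results

Table I evaluates the proved bounds. No simulation is involved, and the lower bounds are rounded down.

**Table I. Worst-case AoS ratio over renewal sources**

| Extra energy $\varepsilon$ | N-policy, single-sleep | Multi-sleep | Threshold, with or without counter | Quiet timer |
|---|---|---|---|---|
| 10% | $\infty$ | $\ge10^2$ | $\ge2.8$ | $\le3$ |
| 1% | $\infty$ | $\ge10^4$ | $\ge10.6$ | $\le3$ |
| 0.1% | $\infty$ | $\ge10^6$ | $\ge23.8$ | $\le3$ |
| 0 | $\infty$ | $\infty$ | $\infty$ | $3$ |

The source (10) explains the differences. Its budget allows little more than one wake-up per burst. An N-policy with $N\ge2$ can leave a packet waiting through an entire silence. A timer started by the first update avoids this, but it must outlast all but about a fraction $\varepsilon$ of the bursts. An exponential timer needs a mean of about $1/\varepsilon$ burst lengths to do so, while a constant timer needs about $\ln(1/\varepsilon)$. The AoS area is quadratic in this wait. Theorems 3 and 4 show that no renewal source is asymptotically worse.

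## V. Conclusion

We determined the worst-case AoS loss of wake-up policies for one renewal source and a server that sleeps after each delivery. The N-policy, ranked first under Poisson updates, has unbounded loss for every energy slack. Multi-sleep and randomized AoS thresholds have the sharp asymptotic losses $\varepsilon^{-2}$ and $\frac12\ln^2(1/\varepsilon)$. Once a randomized quiet timer is tuned to the source, no causal policy that wakes only for a waiting packet can reduce the AoS by more than a factor 3 at equal energy. The results do not cover correlated gaps, several sources, or benchmarks that idle or wake in advance when $\theta>0$.

## References

[1] J. Zhong, R. D. Yates, and E. Soljanin, "Two freshness metrics for local cache refresh," in *Proc. IEEE ISIT*, 2018.

[2] J. Huang and J. Gong, "Age-energy trade-off in status update system with wake-up control," arXiv:2305.07221, 2023.

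[3] J. Gong and J. Huang, "Age-energy analysis in multi-source systems with wake-up control and packet management," arXiv:2505.16073, 2025.

[4] J. Xu, X. Wu, Q. Huang, and P. Sun, "How should the server sleep? Age-energy tradeoff in sleep-wake server systems," arXiv:2204.12020, 2022.

[5] C. Deng, J. Yang, and C. Pan, "Timely synchronization with sporadic status changes," arXiv:2003.00624, 2020.

[6] R. Talak, I. Kadota, S. Karaman, and E. Modiano, "Scheduling policies for age minimization in wireless networks with unknown channel state," arXiv:1805.06752, 2018.

[7] D. R. Dooly, S. A. Goldman, and S. D. Scott, "On-line analysis of the TCP acknowledgment delay problem," *J. ACM*, vol. 48, no. 2, 2001.

[8] S. Asmussen and H. Albrecher, *Ruin Probabilities*, 2nd ed. World Scientific, 2010.

[9] E. Altman, *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[10] M. Luby, A. Sinclair, and D. Zuckerman, "Optimal speedup of Las Vegas algorithms," *Inf. Process. Lett.*, vol. 47, no. 4, 1993.

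[11] K. Christensen et al., "IEEE 802.3az: The road to energy efficient Ethernet," *IEEE Commun. Mag.*, vol. 48, no. 11, 2010.
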